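# ON THE CHEBYSHEV MINIMIZATION OF RESIDUALS OVER GRIDS OF NEARLY MINIMAL SIZE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A differential equation can be solved numerically by choosing, among the combinations of $n$ trial functions, one whose largest residual on a finite grid is least. Daniel [7, Section 4, Example III] examined this method for elliptic equations in the plane, with $4n$ grid points. His convergence argument requires Lipschitz constants which grow slowly and coefficients whose absolute values have bounded sums, and he left open how these requirements might be met in general.

Both requirements can be dropped if the grid $X$ satisfies

$$\sup_K|v|\le C\max_X|v|\qquad\text{for all } v\in V, \tag{1.1}$$

where $K$ is the domain, $V$ is the image of the trial space under the operator, and $C$ is independent of $n$. For a general $n$-dimensional space this may take exponentially many points [13], while $2n$ points give $C=O(\sqrt n)$ [14]; see the survey [5].

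For polynomials of degree $k$ in $d$ variables, such grids were studied by Calvi and Levenberg [4]. They are called *optimal meshes* when they have $O(k^d)$ points. Optimal meshes are known to exist on smooth domains [15, 19], and Dai and Prymak [6] proved Kroó's conjecture that they exist on convex bodies. For arbitrary compact sets the best bound known to us is $O((k\log k)^d)$ points [3]. Grids with only $(1+\varepsilon)n$ points are known in special geometries, such as the interval [8], the sphere [18], and compact complex manifolds with a positive line bundle [16].

In this note we prove that $(1+\varepsilon)n$ points suffice for polynomials on **every** bounded set $K$ in $\mathbb R^d$ or $\mathbb C^d$. Here $n$ is the dimension of the space of polynomials of degree at most $k$ restricted to $K$, and $C$ depends only on $d$ and $\varepsilon$. At least $(1-\varepsilon)n$ of the same points admit uniformly bounded interpolation. In particular every compact set has optimal meshes. These facts follow from a general theorem whose only quantitative hypothesis is an inequality between dimensions.

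We then return to the Dirichlet problem. We assume a smooth domain and a uniformly elliptic operator with continuous coefficients and nonpositive zero order term. The trial functions are polynomials multiplied by a defining function of the domain. In the plane, Daniel's method converges on suitable grids of at most $4n$ points whenever the solution is $C^2$ up to the boundary. If the leading coefficients are Hölder continuous, then $(1+\varepsilon)n$ points suffice, in any dimension and for every continuous right-hand side.

## 2. GRIDS FOR GENERAL SPACES OF FUNCTIONS

Let $K$ be any set; the scalars may be real or complex. For $Y\subset K$ write $\|v\|_Y=\sup_Y|v|$. If $V$ is a linear space of functions on $K$, then $\dim_Y V$ denotes the dimension of the space of their restrictions to $Y$. The product of two spaces is the span of the products of their elements, and $Q^2=QQ$.

A finite set $X$ is *unisolvent* for $W$ if arbitrary values on $X$ are taken by exactly one element of $W$. Given a basis of $W$ and a set $X$ of $\dim W$ points, let $\Delta_W(X)$ be the absolute value of the determinant of the values of the basis on $X$. Thus $X$ is unisolvent exactly when $\Delta_W(X)>0$.

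**Definition 2.1** Let $Q$ and $W$ be finite dimensional spaces of functions on $K$, with $1\in Q$. We say that $W$ is *$\theta$-dominated* by $Q$ if $\dim_Y W\le\theta\dim_Y Q$ for every finite $Y\subset K$.

We need the following one-sided form of the theorem on radial isotropic position of Barthe [2] and Forster [10]. Inner products are linear in the first argument, and $0<T\le I$ refers to the usual order on Hermitian matrices.

**Proposition 2.1** Let $q_1,\dots,q_N$ be nonzero vectors in $\mathbb R^r$ or $\mathbb C^r$ such that, for each $j$, every $j$-dimensional subspace contains $q_i$ for at most $\theta j$ indices $i$. Let $\sigma>\theta$. Then

$$g(T)=\frac{(\det T)^\sigma}{\prod_i\langle Tq_i,q_i\rangle}$$

attains its maximum over $0<T\le I$, and every maximizing $T$ satisfies

$$\sum_i\frac{|\langle Tq_i,\xi\rangle|^2}{\langle Tq_i,q_i\rangle}\le\sigma\langle T\xi,\xi\rangle\qquad\text{for all vectors }\xi. \tag{2.1}$$

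*Proof.* Let $T$ run through a sequence along which $g$ tends to its supremum. Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $T$, and put $\lambda_0=1$. Passing to a subsequence, we may suppose that $T$ converges and that corresponding orthonormal eigenvectors converge to $e_1,\dots,e_r$.

Let $j(i)$ be the least $j$ with $\langle q_i,e_j\rangle\ne0$. There is a constant $c>0$ such that, far enough along the sequence, $\langle Tq_i,q_i\rangle\ge c\lambda_{j(i)}$ for all $i$. If $j(i)\ge j$, then $q_i$ lies in the span of $e_j,\dots,e_r$. The number $n_j$ of such indices $i$ is therefore at most $\theta(r-j+1)$. Since $\lambda_j/\lambda_{j-1}\le1$,

$$\prod_i\lambda_{j(i)}=\prod_{j=1}^r\Big(\frac{\lambda_j}{\lambda_{j-1}}\Big)^{n_j}\ge\prod_{j=1}^r\Big(\frac{\lambda_j}{\lambda_{j-1}}\Big)^{\theta(r-j+1)}=(\det T)^\theta .$$

Thus $g(T)\le c^{-N}(\det T)^{\sigma-\theta}$. It follows that $\det T$ stays away from zero, so the limit is positive definite and maximizes $g$.

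Now let $T$ be a maximizer and let $\langle T\xi,\xi\rangle=1$. For $0\le t<1$ the matrix $T_t=T-t(T\xi)(T\xi)^*$ satisfies $0<T_t\le T$, and

$$\det T_t=(1-t)\det T,\qquad \langle T_tq_i,q_i\rangle=\langle Tq_i,q_i\rangle-t|\langle Tq_i,\xi\rangle|^2. \tag{2.2}$$

The derivative of $\log g(T_t)$ at $t=0$ cannot be positive, and this is (2.1). Q.E.D.

Everything that follows rests on the next theorem.

**Theorem 2.1** Let $Q,U,V,W$ be nonzero finite dimensional spaces of bounded functions on $K$, with

$$1\in Q,\qquad UQ^2\subset V,\qquad VQ^2\subset W.$$

Suppose that $W$ is $\theta$-dominated by $Q$, and let $\tau>\theta$. Then there are sets $Z\subset X\subset K$, with $Z$ unisolvent for $U$ and $X$ unisolvent for $W$, such that:

1) $\|v\|_K\le\tau\|v\|_X$ for all $v\in V$;

2) there are functions $h_z\in V$, $z\in Z$, with $h_z(z')=\delta_{zz'}$ for $z'\in Z$ and $\sum_{z\in Z}|h_z|\le\tau^2$ on $K$.

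*Proof.* Fix $\sigma$ with $\theta<\sigma<\tau$. The open sets $\{w:|w(x)|>\sigma/\tau\}$, $x\in K$, cover the compact unit sphere of $W$. Hence there is a finite set $K_0\subset K$ such that

$$\|w\|_K\le(\tau/\sigma)\|w\|_{K_0}\qquad\text{for all } w\in W. \tag{2.3}$$

In particular $K_0$ has subsets unisolvent for $W$. Note also that $U\subset V\subset W$.

Let $q(x)$ be the vector of the values at $x$ of a basis of $Q$. It is never zero, since $1\in Q$. For $0<T\le I$ define

$$H(x,y)=\langle Tq(x),q(y)\rangle,\qquad \kappa(x)=H(x,x),\qquad c(x,y)=\frac{|H(x,y)|^2}{\kappa(x)\kappa(y)}.$$

Then $H(\cdot,y)\in Q$ and $c(x,y)=c(y,x)$. Consider the functional

$$J(X,T)=\Delta_W(X)\,\frac{(\det T)^\sigma}{\prod_{y\in X}\kappa(y)}, \tag{2.4}$$

where $X$ ranges over the finitely many subsets of $K_0$ unisolvent for $W$. If $Y$ is a subset of such an $X$, then

$$|Y|=\dim_YW\le\theta\dim_YQ=\theta\dim\operatorname{span}\{q(y):y\in Y\}. \tag{2.5}$$

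Proposition 2.1 therefore applies for each $X$, and $J$ attains its maximum. Fix a maximizing pair $(X,T)$. Taking $\xi=q(x)$ in (2.1) gives

$$\sum_{y\in X}c(x,y)\le\sigma\qquad\text{for all } x\in K. \tag{2.6}$$

Let $\ell_y\in W$, $y\in X$, be the Lagrange functions of $X$. Replacing $y$ by a point $x\in K_0$ multiplies $\Delta_W(X)$ by $|\ell_y(x)|$. Since this replacement cannot increase $J$,

$$|\ell_y(x)|\le\kappa(x)/\kappa(y)\qquad\text{for } x\in K_0,\ y\in X. \tag{2.7}$$

Let $v\in V$ and $x\in K_0$. The function $vH(\cdot,x)^2$ belongs to $W$ and so equals its Lagrange interpolant. Evaluating at $x$, we obtain

$$v(x)\kappa(x)^2=\sum_{y\in X}\ell_y(x)\,v(y)\,H(y,x)^2 .$$

By (2.7) and (2.6),

$$|v(x)|\le\sum_{y\in X}c(x,y)\,|v(y)|\le\sigma\|v\|_X. \tag{2.8}$$

Together with (2.3), this proves 1).

For 2), note that $X$ has subsets unisolvent for $U$, because $U\subset W$. Among them choose $Z$ to maximize $\Delta_U(Z)\prod_{z\in Z}\kappa(z)$; the weight is now the reciprocal of the one in (2.4). The same exchange argument shows that the Lagrange functions $\ell'_z\in U$ of $Z$ satisfy $|\ell'_z(x)|\le\kappa(z)/\kappa(x)$ for $x\in X$. Put

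$$h_z=\ell'_z\,H(\cdot,z)^2/\kappa(z)^2\in V.$$

Then $h_z(z')=\delta_{zz'}$, and $|h_z(x)|\le c(x,z)$ for $x\in X$. By (2.6), every combination $\sum_z\alpha_zh_z$ with $|\alpha_z|\le1$ is bounded by $\sigma$ on $X$. By 1) it is bounded by $\tau\sigma\le\tau^2$ on $K$. At a given point we may choose the $\alpha_z$ so that $\alpha_zh_z=|h_z|$ there, and 2) follows. Q.E.D.

**Remark.** If $Q$ consists of the constants and $W=V$, part 1) is the classical argument with Fekete points, and $\theta=\dim V$. Multiplying Lagrange functions by squared kernels is a device of Marzo and Ortega-Cerdà [18] and of Lev and Ortega-Cerdà [16]. In their work the kernel is given in advance, and its estimates come from the geometry. Here the kernel is chosen together with the points, so no geometry is needed.

On a finite set, a grid with a slightly larger constant can be found by an exchange process. Let $\sigma\ge\theta$ be an integer. Start with $T=I$ and any $X$ unisolvent for $W$, and repeat the following steps as long as either applies.

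a) If $|\ell_y(x)|\kappa(y)>2\kappa(x)$ for some $y\in X$ and $x\in K$, replace $y$ by $x$.

b) If $\sum_{y\in X}c(x,y)>2\sigma$ for some $x\in K$, replace $T$ by $T-(Tq(x))(Tq(x))^*/(2\kappa(x))$.

**Proposition 2.2** In Theorem 2.1 let $K$ be finite, $N=\dim W$ and $r=\dim Q$. Suppose that the chosen bases of $Q$ and $W$ take integer values of modulus at most $B$. Then the process stops after at most $4N\log(rNB^3)$ steps, and the final set satisfies $\|v\|_K\le4\sigma\|v\|_X$ for all $v\in V$.

*Proof.* Step a) multiplies $J$ by more than $2$. By (2.2), step b) multiplies it by

$$2^{-\sigma}\prod_{y\in X}\big(1-\tfrac12c(x,y)\big)^{-1}\ge(e/2)^\sigma\ge e/2.$$

Initially $J\ge(rB^2)^{-N}$.

For an upper bound we use the Rado–Horn theorem [12]: a finite family of vectors splits into $\sigma$ linearly independent subfamilies if the size of every subfamily is at most $\sigma$ times the dimension of its span. By (2.5) this applies to the $q(y)$, $y\in X$. Let $Y$ be one of the parts. Hadamard's inequality and $T\le I$ give

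$$\prod_{y\in Y}\kappa(y)\ge\det\big(H(y,y')\big)_{y,y'\in Y}\ge\det T\cdot\det\big(\langle q(y),q(y')\rangle\big)_{y,y'\in Y}\ge\det T,$$

since the last Gram determinant is a positive integer. Hence $J\le\Delta_W(X)\le(NB)^N$ throughout. As $\log(e/2)>1/4$, the bound on the number of steps follows.

When the process stops, (2.6) and (2.7) hold on $K$ with an extra factor $2$ each. Thus (2.8) holds with an extra factor $4$. Q.E.D.

## 3. GRIDS FOR POLYNOMIAL SPACES

Let $K$ be a nonempty bounded subset of $\mathbb R^d$ or $\mathbb C^d$. Let $P_k$ be the space of polynomials in $x_1,\dots,x_d$ of total degree at most $k$, and put $N_k=\binom{k+d}{d}$. To accommodate equations with variable coefficients we work with somewhat more general spaces.

**Definition 3.1** The *polynomial spaces generated by* bounded functions $g_1,\dots,g_s$ on $K$ are the spaces $V_k=g_1P_k+\dots+g_sP_k$, $k\ge0$, of functions on $K$.

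The domination required in Section 2 follows from Macaulay's method of counting monomials [17].

**Proposition 3.1** For every $Y\subset K$, the ratio $(\dim_YV_k)/N_k$ is nonincreasing in $k$. For $l\ge m$, the space $V_l$ is $(sN_l/N_m)$-dominated by $P_m$.

*Proof.* Order the expressions $g_jx^\alpha$ first by $|\alpha|$, then lexicographically in $\alpha$, and then by $j$. Let $S_j$ be the set of $\alpha$ for which $g_jx^\alpha$ is not, on $Y$, a linear combination of its predecessors. Then

$$\dim_YV_k=\sum_j|\{\alpha\in S_j:|\alpha|\le k\}|.$$

Multiplication by $x_i$ preserves both the order and linear relations on $Y$. Hence, if $\beta\in S_j$ and $\beta_i>0$, lowering $\beta_i$ by one gives another element of $S_j$.

Fix $j$, and let $t_k$ be the number of $\alpha\in S_j$ with $|\alpha|\le k$. Using the last observation separately for each $i$, we obtain

$$\begin{aligned}(k+1)t_{k+1}&=\sum_{\beta\in S_j,\ |\beta|\le k+1}\Big[(k+1-|\beta|)+\sum_i\beta_i\Big]\\&\le\sum_{\alpha\in S_j,\ |\alpha|\le k}\Big[(k+1-|\alpha|)+\sum_i(\alpha_i+1)\Big]=(k+d+1)t_k.\end{aligned}$$

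Since $N_{k+1}/N_k=(k+d+1)/(k+1)$, the first assertion follows. Applying it to the single generator $1$ gives

$$\dim_YV_l\le s\dim_YP_l\le s(N_l/N_m)\dim_YP_m.\qquad\text{Q.E.D.}$$

We can now prove the main result.

**Theorem 3.1** Let $K\subset\mathbb R^d$ or $\mathbb C^d$ be bounded, and let $V_k$ be generated by $s$ bounded functions, not all zero. Let $k\ge0$, $n=\dim V_k$ and $0<\rho\le1$, and put

$$C=s(2+2/\rho)^d.$$

Then there are sets $Z\subset X\subset K$ with

$$(1-\rho)^dn\le|Z|\le n\le|X|\le(1+\rho)^dn$$

such that:

1) $\|v\|_K\le C\|v\|_X$ for all $v\in V_k$;

2) there are functions $h_z\in V_k$, $z\in Z$, with $h_z(z')=\delta_{zz'}$ for $z'\in Z$ and $\sum_z|h_z|\le C^2$ on $K$.

*Proof.* Put $m=\lfloor\rho k/2\rfloor$, and take

$$Q=P_m,\qquad U=V_{k-2m},\qquad V=V_k,\qquad W=V_{k+2m}.$$

By Proposition 3.1, $W$ is $\theta$-dominated by $Q$ with

$$\theta=s\prod_{i=1}^d\frac{k+2m+i}{m+i}<s\Big(2+\frac k{m+1}\Big)^d\le C.$$

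Theorem 2.1, with $\tau=C$, gives 1) and 2) with $|X|=\dim W$ and $|Z|=\dim U$. Proposition 3.1 with $Y=K$ shows that

$$\frac{\dim W}{n}\le\prod_{i=1}^d\Big(1+\frac{2m}{k+i}\Big)\le(1+\rho)^d,\qquad \frac{\dim U}{n}\ge\prod_{i=1}^d\Big(1-\frac{2m}{k+i}\Big)\ge(1-\rho)^d.$$

Q.E.D.

**Remark.** For $0<\varepsilon\le1$, the choice $\rho=\varepsilon/(2d)$ gives

$$(1-\varepsilon)n\le|Z|\le|X|\le(1+\varepsilon)n,\qquad C\le s(6d/\varepsilon)^d.$$

Neither part holds with $\varepsilon=0$ and a constant independent of $k$. Indeed, by Faber's theorem [9], the Lebesgue constant of any $k+1$ points of an interval is at least a fixed multiple of $\log k$.

**Remark.** The number $n$ is the actual dimension on $K$, which may be much smaller than $N_k$. Thus the theorem gives grids of nearly minimal size on arbitrary bounded subsets of spheres, tori and other algebraic sets, with constants independent of the algebraic set.

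## 4. EXAMPLES

### I. Optimal Meshes.

Take $s=1$, $g_1=1$ and $\rho=1$ in Theorem 3.1. Every bounded set in $\mathbb R^d$ or $\mathbb C^d$ then has a grid of at most $2^dN_k$ points on which (1.1) holds for $P_k$ with $C=4^d$. In the plane, $4n$ points give the constant $16$. For real polynomials the constant can be brought close to one at an explicit cost.

**Proposition 4.1** Let $K\subset\mathbb R^d$ be bounded, $k\ge1$ and $0<\eta\le1$. There is a set $X\subset K$ of at most $(28k/\sqrt\eta)^d$ points such that $\|p\|_K\le(1+\eta)\|p\|_X$ for all real $p\in P_k$.

*Proof.* Let $j=\lceil3d/\sqrt\eta\rceil\le4d/\sqrt\eta$, and let $X$ be the grid just described for $P_{jk}$. Then

$$|X|\le2^dN_{jk}\le\big(2e(1+jk/d)\big)^d\le(28k/\sqrt\eta)^d.$$

Suppose $\|p\|_X\le1$, and let $T_j$ be the Chebyshev polynomial of degree $j$. Then $\|T_j(p)\|_X\le1$, so $\|T_j(p)\|_K\le4^d$. On the other hand,

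$$T_j(1+\eta)\ge\tfrac12(1+\sqrt\eta)^j\ge2^{j\sqrt\eta-1}\ge4^d.$$

Since $|T_j(t)|$ increases strictly with $|t|$ for $|t|\ge1$, we conclude that $\|p\|_K\le1+\eta$. Q.E.D.

### II. Convergent Interpolation.

On an interval, interpolation at suitable nodes can be made to converge for every continuous function by raising the degree by a factor $1+\varepsilon$. This goes back to Bernstein and Erdős; see [8]. Theorem 3.1 gives the corresponding statement on any compact $K\subset\mathbb R^d$.

Let $Z_k$ be the set $Z$ obtained for $P_k$, with at least $(1-\varepsilon)\dim_KP_k$ points. Given a continuous function $b$, let $p^*$ be a best uniform approximation to it from $P_k$, and put

$$p_k=p^*+\sum_{z\in Z_k}\big(b(z)-p^*(z)\big)h_z.$$

Then $p_k\in P_k$ agrees with $b$ on $Z_k$, and

$$\|b-p_k\|_K\le(1+C^2)\|b-p^*\|_K\longrightarrow0.$$

### III. Nonlinear Equations.

From now on the scalars are real. Let $D\subset\mathbb R^d$ be any bounded open set. Consider an equation $R(u)=0$, where $R(u)$ is a polynomial of degree at most $\nu$, $\nu\ge1$, in $u$ and its derivatives through order $\mu$. The coefficients of this polynomial, including the term free of $u$, are arbitrary bounded functions on $D$.

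Let $\omega$ have bounded continuous derivatives through order $\mu$, and take the trial space $E_k=\omega P_k$, which has $n=N_k$ parameters. For a grid $X_k$ put

$$f(u)=\|R(u)\|_D,\qquad f_k(u)=\|R(u)\|_{X_k}.$$

**Theorem 4.1** For each $\eta>0$ there are grids $X_k\subset D$ of at most $cn$ points, where $c$ depends only on $d,\mu,\nu,\eta$, such that

$$f_k(u)\le f(u)\le(1+\eta)f_k(u)\qquad\text{for all } u\in E_k.$$

The grids may depend on $R$ and $\omega$. If $\hat u_k$ minimizes $f_k$ over $E_k$ to within $\varepsilon_k$, then $f(\hat u_k)\le(1+\eta)(\inf_{E_k}f+\varepsilon_k)$.

*Proof.* By Leibniz's rule, $R(\omega p)$ is a polynomial of degree at most $\nu$ in $p$ and its derivatives. Its coefficients are bounded functions $g_1,\dots,g_s$ independent of $p$, where $s$ depends only on $d,\mu,\nu$. We may suppose they are not all zero.

For $p\in P_k$, the power $R(\omega p)^j$ lies in the polynomial space of degree $j\nu k$ generated by the products of $j$ of the $g_i$. There are at most $s_j=(j+1)^s$ such products. Theorem 3.1, with $\rho=1$, gives a grid of at most

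$$2^ds_jN_{j\nu k}\le s_j(2j\nu)^dn$$

points on which $f(u)^j\le4^ds_jf_k(u)^j$ for all $u\in E_k$. Choose $j$ so large that $4^ds_j\le(1+\eta)^j$. This proves the displayed inequalities, and the last assertion follows from them. Q.E.D.

### IV. Elliptic Equations.

We come finally to the problem $Au=b$ in $D$, $u=0$ on the boundary $\Gamma$. Here we want the grid to be independent of $b$ and to have as few points as possible.

**Assumptions:**

i) $D=\{\omega>0\}$ is a bounded domain in $\mathbb R^d$, where $\omega\in C^\infty(\mathbb R^d)$ and $\nabla\omega\ne0$ on $\Gamma$.

ii) $A=A_0+A_1$, where $A_0=\sum a_{ij}\partial_i\partial_j$ and $A_1=\sum a_i\partial_i+a_0$. All coefficients are continuous on $\bar D$, the matrix $(a_{ij})$ is symmetric and positive definite on $\bar D$, and $a_0\le0$.

iii) $b$ is continuous on $\bar D$.

We shall sometimes assume in addition:

iv) The $a_{ij}$ satisfy a Hölder condition with some exponent $\gamma\in(0,1)$.

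Write $\|\cdot\|$ for the maximum norm on $\bar D$. Let $E_k=\omega P_k$ and $n=N_k$, and put

$$f(u)=\|Au-b\|,\qquad f_k(u)=\|Au-b\|_{X_k}.$$

In general let $V_k$ be generated on $\bar D$ by the $s=d(d+1)/2$ functions $a_{ij}$, $i\le j$. When iv) is assumed, take instead $V_k=P_k$ and $s=1$.

We use the following standard facts. Below, $c$ denotes constants independent of the degree and of the function being estimated.

a) For $d<q<\infty$ there is a unique solution $\hat u\in W^{2,q}(D)$ vanishing on $\Gamma$, the same for all such $q$. Every $u\in W^{2,q}(D)$ vanishing on $\Gamma$ satisfies $\|u\|_{W^{2,q}}\le c\|Au\|_{L^q}$, and likewise with $A_0$ in place of $A$ [11, Theorem 9.15 and Lemma 9.17]. The embedding of $W^{2,q}(D)$ in $C^1(\bar D)$ is compact.

b) There are polynomials $\omega_l\in P_l$ with $\|\omega-\omega_l\|_{C^2(\bar D)}\le cl^{-5}$. Under iv), each $a_{ij}$ is within $cl^{-\gamma}$ of $P_l$ in the maximum norm. These are Jackson estimates [1].

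c) For $p\in P_k$ and $k\ge1$,

$$\|\nabla p\|\le ck^2\|p\|,\qquad\|p\|\le ck^{2d/q}\|p\|_{L^q(D)}.$$

Indeed, each point of $\bar D$ lies in a closed ball of fixed radius contained in $\bar D$, and Markov's inequality on that ball gives the first estimate. It follows that $|p|\ge\|p\|/2$ on a set of measure at least a fixed multiple of $k^{-2d}$, which gives the second.

**Proposition 4.2** Fix $\rho>0$ and let $l=\lfloor\rho k\rfloor$. There are numbers $\delta_k\to0$ such that, for every $u\in E_k$, some $v\in V_{k+2l}$ satisfies $\|Au-v\|\le\delta_k\|Au\|$.

*Proof.* Let $u=\omega p$ with $\|Au\|=1$, and fix $q>d$. By a), $\|u\|_{W^{2,q}}\le c$ and $\|u\|_{C^1}\le c$. Since $\omega$ is comparable to the distance from $\Gamma$, we have $\|p\|\le c$. By c), $\|p\|_{C^2}\le ck^4$. By b), for large $k$ the polynomial $\tilde u=\omega_lp\in P_{k+l}$ therefore satisfies

$$\|u-\tilde u\|_{C^2}\le c/k.$$

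The functions $A_1u$ lie in a fixed compact subset of $C(\bar D)$, by a). The increasing union of the $V_k$ is dense in $C(\bar D)$, because $V_k$ contains either $P_k$ or $(\sum_ia_{ii})P_k$, and $\sum_ia_{ii}>0$. Hence the distance from $A_1u$ to $V_k$ tends to zero uniformly in $u$.

It remains to approximate $A_0\tilde u$. If the $a_{ij}$ are the generators, then $A_0\tilde u$ already belongs to $V_{k+l}$. Under iv), take $q>2d/\gamma$. The second derivatives of $\tilde u$ are polynomials of degree at most $k+l$, bounded in $L^q$. By c), their maximum norms are at most $ck^{2d/q}$. Replacing each $a_{ij}$ by its approximation from $P_l$ turns $A_0\tilde u$ into an element of $P_{k+2l}$, with an error at most $ck^{2d/q-\gamma}$. This tends to zero. Q.E.D.

**Proposition 4.3** If $\hat u\in C^2(\bar D)$, or if iv) holds, then $\min_{E_k}f\to0$.

*Proof.* We first show that every $u\in C^2(\bar D)$ vanishing on $\Gamma$ is a limit in $C^2$ of functions $\omega p$. Approximate $u$ in $C^2$ by smooth functions. Their boundary values tend to zero in $C^2(\Gamma)$. Extend these values as constants along the normals, multiply by a fixed cutoff function, and subtract. This gives smooth approximations which vanish on $\Gamma$. Their quotients by $\omega$ are smooth on $\bar D$ and can be approximated in $C^2$ by polynomials. This proves the claim, and with it the case $\hat u\in C^2(\bar D)$.

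Now assume iv). The function $A_0\hat u=b-A_1\hat u$ is continuous, so it is a uniform limit of smooth functions $b_j$. By Schauder's theorem [11, Theorem 6.14] there are $u_j\in C^2(\bar D)$ with $A_0u_j=b_j$ and $u_j=0$ on $\Gamma$. By a), $u_j\to\hat u$ in $C^1(\bar D)$. Hence $Au_j=b_j+A_1u_j$ converges uniformly to $b$. Applying the first paragraph to each $u_j$ completes the proof. Q.E.D.

Theorem 3.1 and these two propositions yield the convergence theorem.

**Theorem 4.2** Let Assumptions i)–iii) hold and let $\varepsilon>0$. Put $s=d(d+1)/2$, or $s=1$ if iv) also holds. Then there are grids $X_k\subset\bar D$ of at most $(s+\varepsilon)n$ points, independent of $b$, with the following properties.

1) For $k\ge k_0$, every minimizer $\hat u_k$ of $f_k$ over $E_k$ satisfies

$$\|A\hat u_k-b\|\le C'\min_{u\in E_k}\|Au-b\|.$$

Here $C'$ depends only on $d$ and $\varepsilon$, and $k_0$ is independent of $b$.

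2) If $\hat u\in C^2(\bar D)$, or if iv) holds, then $A\hat u_k\to b$ uniformly and $\hat u_k\to\hat u$ in $W^{2,q}(D)$ for every finite $q$. In particular $\hat u_k$ and its first derivatives converge uniformly.

3) Under iv), the grids depend only on $D$, $k$ and $\varepsilon$.

*Proof.* Choose $\rho\in(0,1]$ with $s(1+\rho)^d(1+2\rho)^d\le s+\varepsilon$, and let $l=\lfloor\rho k\rfloor$. Let $X_k$ be the grid given by Theorem 3.1 for $V_{k+2l}$, with constant $C=s(2+2/\rho)^d$. Then

$$|X_k|\le(1+\rho)^dsN_{k+2l}\le(s+\varepsilon)n,$$

and 3) is clear.

For $u\in E_k$, and $v$ as in Proposition 4.2,

$$\|Au\|\le C\|v\|_{X_k}+\delta_k\|Au\|\le C\|Au\|_{X_k}+(C+1)\delta_k\|Au\|.$$

Choose $k_0$ so that $(C+1)\delta_k\le1/2$ for $k\ge k_0$. Then $\|Au\|\le2C\|Au\|_{X_k}$ on $E_k$.

A minimizer $\hat u_k$ exists, since minimizing $f_k$ is a finite dimensional problem of best approximation. For any $u\in E_k$,

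$$\|A(\hat u_k-u)\|\le2C\,[f_k(\hat u_k)+f_k(u)]\le4Cf(u).$$

This proves 1) with $C'=1+4C$. Part 2) follows from 1), Proposition 4.3, and the estimate in a) applied to $\hat u_k-\hat u$. Q.E.D.

**Remark.** In the plane we may take $s=3$ and $\varepsilon=1$. For the trial functions $\omega x^\alpha$, and a solution in $C^2(\bar D)$ as assumed in [7], the $4n$ points proposed there are therefore enough when they are properly placed. The minimization is unconstrained, and no Lipschitz condition on the data is needed.

**Remark.** Under iv), the factor $1+\varepsilon$ cannot in general be replaced by $1$. Take $D=(-1,1)$, $\omega=1-x^2$ and $Au=u''$, so that $AE_k=P_k$. On a grid of exactly $n$ points, $A\hat u_k$ is the Lagrange interpolant of $b$. By Faber's theorem [9], for any sequence of such grids there is a continuous $b$ for which $\|A\hat u_k-b\|$ is unbounded.
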